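# Sharp convergence order of a two-step primal-dual interior point method for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the two-step interior point method of Yamashita and Yabe for nonlinear semidefinite programming. The method takes a barrier parameter proportional to the power $1+\tau$ of the KKT residual and then makes two full HRVW/KSH/M or NT steps. Its superlinear convergence is known for $\tau<1/3$. We assume second order sufficiency, strict complementarity, nondegeneracy and a well centered start near the solution. We prove convergence with order at least $\min\{1+\tau,2-\tau\}$ for every $0<\tau<1$, and show that this order cannot be improved for either direction. For the NT direction the lower bound holds on every such problem whose matrix constraint is affine and whose optimal matrix is singular and nonzero. There the order is exactly $\min\{1+\tau,2-\tau\}\le 3/2$ from a proportion of the approximate barrier KKT points that tends to one as the initial barrier parameter tends to zero.

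**Keywords** Nonlinear semidefinite programming · Primal-dual interior point method · Order of convergence · Lower bound

**Mathematics Subject Classification** 90C22 · 90C51 · 49M15

## 1 Introduction

We are concerned with the nonlinear semidefinite programming (SDP) problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\ \ X(x)\succeq0, \tag{1}$$

with smooth maps $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$. Here $\mathbf S^p$ is the space of real symmetric $p\times p$ matrices.

For linear SDP, the local speed of an interior point method is known to depend on the search direction. The AHO direction [1] admits quadratic convergence. For the HRVW/KSH/M direction [2,5,9], abbreviated below to HKM, Kojima, Shida and Shindoh [4] gave an example suggesting that fast convergence requires a tangential approach to the central path. Superlinear convergence with additional centering was proved in [4,13], and for the NT direction [10] by Luo, Sturm and Zhang [7]. Ji, Potra and Sheng [3] obtained order 1.5 for correctors whose scaling matrices have bounded condition numbers. That hypothesis generally excludes the HKM and NT scalings. A recent higher order method based on the AHO direction is given in [8].

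For problem (1), a globally convergent method was given by Yamashita, Yabe and Harada [16]. Yamashita and Yabe [15] analyzed a local algorithm that chooses $\mu_k=\Theta(\|r_0(w_k)\|^{1+\tau})$, where $r_0$ is the KKT residual, and takes two HKM or NT steps with this parameter. They proved superlinear convergence when $2\tau/(1-\tau)<\tau'<1$, where $\tau'$ measures the required centrality. This forces $\tau<1/3$. Yamakawa and Yamashita [14] designed a two-step method with a single coefficient matrix. The later methods of Okuno and Fukushima [12] and Okuno [11] also use barrier exponents below $4/3$. All these results guarantee a rate, and leave open whether the rate belongs to the algorithm or to the proof.

We answer this question for the algorithm of [15], under the regularity assumptions of that paper and from well centered points near the solution.

* The algorithm converges for every $\tau\in(0,1)$, with order at least $\min\{1+\tau,2-\tau\}$ and at most $1+\tau$ (Theorem 1).
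* For the NT direction, the order is exactly $\min\{1+\tau,2-\tau\}$ on **every** problem with affine $X$ and $0<\operatorname{rank}X(x^*)<p$. This holds from asymptotically all approximate barrier KKT points, in the sense of Sect. 3 (Theorem 3). Thus raising $\tau$ beyond $1/2$ makes the algorithm slower. The same is true in the narrower starting sets of [15], under a further condition that is generic for linear SDP.
* For the HKM direction the same order is attained on a $2\times2$ linear SDP, but not on every problem (Theorem 4).

The NT lower bound does not rely on a specially designed example. Its source is the misalignment $U$ between the eigenspaces of the primal and dual matrices. When $U$ dominates the error, one iteration replaces it by approximately $\Phi(U)/\mu$, where $\Phi$ is a cubic map depending on the problem. In normalized coordinates we prove that
$$-\langle\Phi(U),U\rangle\ \ge\ \tfrac1{64}\|U^TU\|_F^2,$$
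whatever the objective and the equality constraints are.

Sections 2 and 3 fix the notation and the algorithm. Section 4 expands a single Newton step. Section 5 proves convergence, and Sect. 6 proves the lower bounds.

## 2 Optimality conditions and notations

We write $\langle M,M'\rangle=\operatorname{tr}(M^TM')$, $\operatorname{sym}M=(M+M^T)/2$ and $M\circ M'=(MM'+M'M)/2$. For $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^p$, let $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$ and

$$\varrho(w)=(\nabla_xL(w),\,g(x)),\qquad r(w,\mu)=(\varrho(w),\ X(x)Z-\mu I),\qquad r_0(w)=r(w,0).$$

Norms are Euclidean or Frobenius norms. A point is *interior* if $X(x)\succ0$ and $Z\succ0$. We put $A_i(x)=\partial X/\partial x_i$.

Let $w^*=(x^*,y^*,Z^*)$ be a KKT point, so that $r_0(w^*)=0$, $X^*=X(x^*)\succeq0$ and $Z^*\succeq0$. The range and the kernel of $X^*$, of dimensions $|B|$ and $|N|$, induce the partition
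$$M=\begin{pmatrix}M_B&M_U\\M_U^T&M_N\end{pmatrix}$$
of any $M\in\mathbf S^p$. We write $M^d=\operatorname{diag}(M_B,M_N)$ and $M^o=M-M^d$. For $U\in\mathbf R^{|B|\times|N|}$, the symmetric matrix with zero diagonal blocks and upper right block $U$ is denoted by $\widehat U$.

The following assumptions, taken from [15], are in force throughout. In them, $\delta X=\sum_ih_iA_i(x^*)$.

**Assumptions**

(A1) The second derivatives of $f$, $g$ and $X$ are Lipschitz continuous near $x^*$.

(A2) $h^T\nabla_x^2L(w^*)h+2\operatorname{tr}(\delta X(X^*)^\dagger\delta XZ^*)>0$ for all $h\ne0$ with $\nabla g(x^*)^Th=0$ and $\delta X_N=0$.

(A3) $\operatorname{rank}X^*+\operatorname{rank}Z^*=p$.

(A4) The map $h\mapsto(\nabla g(x^*)^Th,\ \delta X_N)$ is onto $\mathbf R^m\times\mathbf S^{|N|}$.

We use [15, Theorem 1], which states that under (A1)–(A4) the Jacobian of $w\mapsto(\varrho(w),X(x)\circ Z)$ is nonsingular at $w^*$.

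## 3 The two-step algorithm

Let $w$ be interior and put $\Delta X=\sum_i\Delta x_iA_i(x)$. The scaled Newton equations with parameter $\mu$ are

$$\varrho'(w)\Delta w=-\varrho(w),\qquad \Delta Z+\mathcal H(X,Z)[\Delta X]=\mu X^{-1}-Z, \tag{2}$$

where

$$\mathcal H(X,Z)[M]=\begin{cases}\operatorname{sym}(X^{-1}MZ)&\text{(HKM direction)},\\ W^{-1}MW^{-1}&\text{(NT direction)}.\end{cases}$$

Here $W$ is the positive definite solution of $W^{-1}XW^{-1}=Z$. These are Eqs. (7), (8), (35) and (54) of [15]. In both cases $\mathcal H$ is real analytic and $\mathcal H(X,Z)[X]=Z$. Moreover, for nonsingular $Q$ and $c>0$,

$$\mathcal H(QXQ^T,cQ^{-T}ZQ^{-1})[QMQ^T]=c\,Q^{-T}\mathcal H(X,Z)[M]\,Q^{-1}. \tag{3}$$

We recall the algorithm of [15], without its stopping test.

**Algorithm scaledSDPIP**

Step 0. Fix $\tau\in(0,1)$ and a sequence $\{\xi_k\}$ in a compact subinterval of $(0,\infty)$. Take an interior point $w_0$ and let $k=0$.

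Step 1. Put $\mu_k=\xi_k\|r_0(w_k)\|^{1+\tau}$.

Step 2. Take a full step (2) from $w_k$ with $\mu=\mu_k$, and call the result $w_{k+1/2}$.

Step 3. Take a full step (2) from $w_{k+1/2}$ with $\mu=\mu_k$, and call the result $w_{k+1}$. Increase $k$ by one and return to Step 1.

Fix a small neighborhood $\mathcal U$ of $w^*$. For $0\le\tau'<1$, the starting points are taken from

$$\Omega_{\tau'}(\nu)=\{w\in\mathcal U:\ \|r(w,\nu)\|\le M_c\nu^{1+\tau'}\},$$

and we set $\mu_{-1}=\nu$. The set $\Omega_0(\nu)$ consists of the approximate barrier KKT points of [15,16]. For this set we require $M_c\le M_0$, where $M_0>0$ is a constant of the problem chosen in Sect. 4. The sets with $\tau'>0$ are those of [15, Theorems 3 and 4], and for them $M_c>0$ is arbitrary.

A property holds for *asymptotically all* points of $\Omega_{\tau'}(\nu)$ if it holds on a subset whose Lebesgue measure, divided by that of $\Omega_{\tau'}(\nu)$, tends to one as $\nu\downarrow0$.

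## 4 Preliminaries for the local analysis

By (A3) and (3), a constant congruence allows us to assume that
$$X^*=\operatorname{diag}(I,0),\qquad Z^*=\operatorname{diag}(0,I).$$
We continue to measure $r$ in the original norm, so the algorithm is unchanged. Empty blocks are allowed until Sect. 6.

Write $e=\|w-w^*\|$ and define

$$U=X_U+Z_U,\qquad Y=\begin{pmatrix}Z_B&U\\U^T&X_N\end{pmatrix},\qquad \Xi(w)=(\varrho,Y).$$

Given a reference parameter $\nu$, put $D=Y^d-\nu I$. We identify $v=\Xi(w)-(0,\nu I)$ with the triple $(\varrho,D,U)$. Then

$$r(w,\nu)=\left(\varrho,\begin{pmatrix}D_B&U\\0&D_N\end{pmatrix}\right)+O(e^2). \tag{4}$$

The derivative $\Xi'(w^*)$ differs from the Jacobian in Sect. 2 only by a factor 2 in the off-diagonal block. It is therefore nonsingular, and on $\mathcal U$ both $\|\Xi(w)\|$ and $\|r_0(w)\|$ are $\Theta(e)$.

For $M\in\mathbf S^p$, let $(\delta X,\delta Z)$ be the first order change of $(X,Z)$ in the direction $\Xi'(w^*)^{-1}(0,M)$. Define

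$$\mathcal PM=\delta X_U,\qquad \mathcal BM=\operatorname{diag}(\delta X_B,\delta Z_N),\qquad S=\mathcal PI,\qquad \Pi U=\mathcal P\widehat U.$$

We split $U$ into a primal part and a dual part:
$$P=\Pi U,\qquad R=U-\Pi U.$$
By Taylor's theorem,

$$X_U=\mathcal PY+O(\|\varrho\|+e^2),\qquad \operatorname{diag}(X_B,Z_N)=I+\mathcal BY+O(\|\varrho\|+e^2). \tag{5}$$

For $0<\nu\le1$ and a small constant $\gamma>0$, let
$$\delta=\|D\|/\nu,\qquad \kappa=e/\sqrt\nu,\qquad \mathcal N(\nu)=\{w:\ \delta+\kappa\le\gamma\}.$$
On $\mathcal N(\nu)$ we have $\nu=O(\|Y^d\|)=O(e)$. Consequently

$$\sqrt\nu=O(\kappa),\qquad e=O(\kappa^2). \tag{6}$$

Once $\gamma$ is fixed, (4) lets us choose $M_0$ so that, for all small $\nu$, every point of $\Omega_{\tau'}(\nu)$ lies in $\mathcal N(\nu)$ and satisfies $\delta\le\gamma/2$ and $e=\Theta(\nu)$.

We shall use the block scaling

$$\widetilde X=\begin{pmatrix}X_B&X_U/\sqrt\nu\\X_U^T/\sqrt\nu&X_N/\nu\end{pmatrix},\qquad \widetilde Z=\begin{pmatrix}Z_B/\nu&Z_U/\sqrt\nu\\Z_U^T/\sqrt\nu&Z_N\end{pmatrix}.$$

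This is a familiar device in the study of central paths; see, for example, [6]. The matrices $\Delta X$, $\Delta Z$, $X_+=X+\Delta X$ and $Z_+=Z+\Delta Z$ are scaled in the same way. With $\sigma=\mu/\nu$, the second equation of (2) becomes

$$\widetilde Z_++\mathcal H(\widetilde X,\widetilde Z)[\widetilde X_+]=\widetilde Z+\sigma\widetilde X^{-1}. \tag{7}$$

We abbreviate $a=\widetilde X^o$, $b=\widetilde Z^o$, $a_+=\widetilde X_+^o$ and $b_+=\widetilde Z_+^o$. On $\mathcal N(\nu)$ we have $a,b=O(\kappa)$, $\widetilde X^d=X^0+O(e)$ and $\widetilde Z^d=Z^0+O(e)$, where
$$X^0=\operatorname{diag}(I,\,I+D_N/\nu),\qquad Z^0=\operatorname{diag}(I+D_B/\nu,\,I).$$

Taking $Q=\operatorname{diag}(I,-I)$ in (3) gives a *parity rule*. In a Taylor expansion of (7) about block diagonal matrices, terms with an even number of off-diagonal factors are block diagonal, and the other terms are off-diagonal.

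Finally, for small symmetric $\alpha$ and $\beta$,

$$\mathcal H(I+\alpha,I+\beta)[M]=M+(\beta-\alpha)\circ M+\mathcal H_2(\alpha,\beta)[M]+\cdots, \tag{8}$$

with second order term

$$\mathcal H_2(\alpha,\beta)[M]=\begin{cases}\alpha^2\circ M-\operatorname{sym}(\alpha M\beta)&\text{(HKM)},\\[2pt] \frac14(3\alpha^2-\beta^2-2\,\alpha\circ\beta)\circ M+\frac14(\beta-\alpha)M(\beta-\alpha)&\text{(NT)}.\end{cases} \tag{9}$$

The NT case follows by comparing terms in $W^{-1}(I+\alpha)W^{-1}=I+\beta$, which gives
$$W^{-1}=I+\tfrac12(\beta-\alpha)+\tfrac18(3\alpha^2-\beta^2-2\,\alpha\circ\beta)+\cdots.$$

Our first lemma allows the misalignment to be much larger than $\nu$.

**Lemma 1** *Let $\gamma$ be sufficiently small, $w\in\mathcal N(\nu)$ and $0<\mu\le\nu$. Then $w$ is interior, (2) has a unique solution, and $\Delta w=O(e)$. The point $w_+=w+\Delta w$ satisfies*

$$\varrho(w_+)=O(e^2),\qquad Y(w_+)^d=\mu I+O(e^2),\qquad U(w_+)=\frac{1-\sigma}2\,U+O\big(e(\delta+\kappa^2)\big).$$

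*Proof* The matrices $\widetilde X$ and $\widetilde Z$ are $I+O(\gamma)$, so $w$ is interior. Put $\Delta Y=Y'(w)\Delta w$ and $H=\Delta Y^d/\nu+\Delta Y^o/\sqrt\nu$. The first equation of (2) and the nonsingularity of $\Xi'(w)$ give
$$\Delta w=O(e+\nu\|H^d\|+\sqrt\nu\|H^o\|).$$
Hence

$$\Delta\widetilde X^o=O(\kappa+\sqrt\nu\|H^d\|+\|H^o\|),\qquad \Delta\widetilde X=O(\kappa+\|H\|). \tag{10}$$

Since $\Delta\widetilde X+\Delta\widetilde Z=H+\operatorname{diag}(\Delta X_B,\Delta Z_N)$, Eq. (7) reads

$$H=\sigma\widetilde X^{-1}-\widetilde Z-\operatorname{diag}(\Delta X_B,\Delta Z_N)-(\mathcal H-\mathrm{Id})[\Delta\widetilde X], \tag{11}$$

where $\mathcal H-\mathrm{Id}=O(\gamma)$.

For the homogeneous version of (2), the additive terms $e$, $\kappa$ and $\sigma\widetilde X^{-1}-\widetilde Z$ are absent from these relations. They then give $\|H\|=O(\gamma)\|H\|$, so $H=0$ and $\Delta w=0$. Thus the square system (2) is nonsingular.

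For its solution, (11) gives $H=O(1)$. By (10) and the parity rule, the off-diagonal part of (11) gives $\|H^o\|=O(\kappa)+O(\gamma)\|H^o\|$. Therefore $H^o=O(\kappa)$ and $\Delta w=O(e)$. In particular $a_+,b_+=O(\kappa)$, $\varrho(w_+)=O(e^2)$ and $X(x_+)=X_++O(e^2)$.

By (6) and the parity rule, the block diagonal part of (7) is
$$\widetilde Z_+^d+\mathcal H(X^0,Z^0)[\widetilde X_+^d]=Z^0+\sigma(X^0)^{-1}+O(\kappa^2).$$
Without the remainder, this equation is satisfied by $\widetilde X_+^d=J_\sigma:=\operatorname{diag}(I,\sigma I)$ and $\widetilde Z_+^d=\operatorname{diag}(\sigma I,I)$. The operator $\mathcal H(X^0,Z^0)$ acts block by block and is close to the identity. Also $(X_+)_B$ and $(Z_+)_N$ are $I+O(e)$. It follows that

$$\widetilde X_+^d=J_\sigma+O(\kappa^2),\qquad \widetilde Z_+^d=\operatorname{diag}(\sigma I,I)+O(\kappa^2), \tag{12}$$

which gives the estimate for $Y(w_+)^d$.

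By (8) and (12), the off-diagonal part of (7) is
$$b_++a_++\frac{1+\sigma}2(b-a)=b-\sigma a+O\big(\kappa(\delta+\kappa^2)\big).$$
Multiplying by $\sqrt\nu$ gives the estimate for $U(w_+)$. □

When $\sigma=1$, the leading term of $U(w_+)$ vanishes. The next lemma identifies what remains.

**Lemma 2** *In Lemma 1, let $\nu=\mu$ and suppose that $\omega:=(\|\varrho\|+\|D\|+e^2)/\mu\le1$. Then*

$$U(w_+)=\frac{D_BP+RD_N+K(P,R)}{2\mu}+O(e^2+e\omega^2),$$

*where*

$$K(P,R)=\begin{cases}(P-R)\operatorname{sym}(P^TR)-PP^TR-RP^TP&\text{(HKM)},\\[2pt] -\frac14\,(PU^TR+3RU^TP)&\text{(NT)}.\end{cases}$$

*Proof* Put $a'=\widetilde X^d-I$, $b'=\widetilde Z^d-I$ and $a'_+=\widetilde X_+^d-I$. Then
$$a'=\operatorname{diag}(0,D_N/\mu)+O(e),\qquad b'=\operatorname{diag}(D_B/\mu,0)+O(e).$$
The quantities $a'$, $b'$, $a'_+$ and $\kappa^2$ are all $O(\omega)$. From (5) and Lemma 1 we obtain

$$X_U=P+\mu S+O(\mu\omega),\quad Z_U=R-\mu S+O(\mu\omega),\quad a_+=\sqrt\mu\,\widehat S+O(\kappa\omega). \tag{13}$$

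Let $\alpha=a+a'$ and $\beta=b+b'$. Using $\mathcal H[\widetilde X]=\widetilde Z$ and (8), we rewrite (7) as

$$(\widetilde Z_+-I)+\mathcal H[\widetilde X_+-I]=\mathcal H[\alpha]+\widetilde X^{-1}-I=\alpha\circ\beta+\mathcal H_2(\alpha,\beta)[\alpha]-\alpha^3+\cdots, \tag{14}$$

where the omitted terms have degree at least four.

The $N$ block of (14), together with $(X_+)_B=I+O(e)$ and $(Z_+)_N=I+O(e)$, yields
$$a'_+=\operatorname{diag}\big(0,(a\circ b)_N\big)+O(e+\omega^2).$$
By the parity rule and (13), the off-diagonal part of (14) is
$$a_++b_+=(a-a_+)\circ b'+a'\circ(b+a_+)+(a-b)\circ a'_++\mathcal H_2(a,b)[a]-a^3+O(\kappa e+\kappa\omega^2).$$

We multiply this by $\sqrt\mu$ and insert (13). The terms containing $S$ cancel in the first two products. In the cubic terms, replacing $(X_U,Z_U)$ by $(P,R)$ costs $O(e^2)$. This proves the stated formula with
$$K=(P-R)\operatorname{sym}(P^TR)+2\big(\mathcal H_2(\widehat P,\widehat R)[\widehat P]-\widehat P^3\big)_U.$$
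By (9),
$$\mathcal H_2(a,b)[a]-a^3=\begin{cases}-a^2\circ b&\text{(HKM)},\\ \frac18(2bab-b^2a-ab^2-2aba-3ba^2-3a^2b)&\text{(NT)}.\end{cases}$$
The rule $(\widehat U_1\widehat U_2\widehat U_3)_U=U_1U_2^TU_3$ now gives the two expressions for $K$. □

## 5 Two-step superlinear convergence for $0<\tau<1$

In the rest of the paper, $w'$ and $w''$ denote the results of one and two steps from $w$ with the same parameter $\mu$. Primes on $e$, $\varrho$, $D$, $U$ and $v$ refer to these points, with reference parameter $\mu$.

**Lemma 3** *Let $w\in\mathcal N(\nu)$ and $0<\mu\le\nu$, and let $e^2/\mu$ be sufficiently small. Then $w',w''\in\mathcal N(\mu)$ and*
$$\varrho''=O(e^2),\qquad D''=O(e^2),\qquad U''=O(e^3/\mu),\qquad e''=\Theta(\mu+\|U''\|).$$

*Proof* Lemma 1 gives $e'=O(e)$ and $D'=O(e^2)$. Hence $\delta+\kappa^2=O(e^2/\mu)$ at $w'$, and $w'\in\mathcal N(\mu)$. A second application, with $\sigma=1$, gives the first three estimates and $w''\in\mathcal N(\mu)$. The last estimate follows from $e''=\Theta(\|\Xi(w'')\|)$. □

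**Theorem 1** *Suppose that (A1)–(A4) hold. Let $0<\tau<1$ and $0\le\tau'<1$. Let $\nu$ be sufficiently small and $w_0\in\Omega_{\tau'}(\nu)$. Then Algorithm scaledSDPIP, with either direction, generates interior points converging to $w^*$. There are constants $c_1,c_2>0$ such that, for all $k$,*

$$c_1\|w_k-w^*\|^{1+\tau}\ \le\ \|w_{k+1}-w^*\|\ \le\ c_2\|w_k-w^*\|^{\min\{1+\tau,\,2-\tau\}}.$$

*Proof* Write $e_k=\|w_k-w^*\|$. We show by induction that $w_k\in\mathcal N(\mu_{k-1})$, $\mu_k\le\mu_{k-1}$ and $e_k\le2^{-k}e_0$. This is true for $k=0$, because $e_0=\Theta(\nu)$.

Suppose it is true for $k$. Then $e_k^2/\mu_k=\Theta(e_k^{1-\tau})$ is small. By Lemma 3, $w_{k+1/2},w_{k+1}\in\mathcal N(\mu_k)$ and
$$e_{k+1}=\Theta\big(e_k^{1+\tau}+\|U(w_{k+1})\|\big),\qquad U(w_{k+1})=O(e_k^{2-\tau}).$$
These relations give the asserted bounds. They also show that $e_{k+1}/e_k$ is small. Hence so is $\mu_{k+1}/\mu_k=\Theta((e_{k+1}/e_k)^{1+\tau})$, and the induction continues. □

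For $\tau\le1/2$ the order is therefore exactly $1+\tau$. In particular, the exponent $1+\tau'$ in the last displays of [15, Theorems 3 and 4] should be read as $1+\tau$.

Those theorems also assert that the iterates stay in the narrow sets when $\tau<\tau'/(2+\tau')$. This range can be enlarged.

**Theorem 2** *In Theorem 1, let $\tau'>0$ and $\tau<1/(2+\tau')$. Then $w_k\in\Omega_{\tau'}(\mu_{k-1})$ for all $k$.*

*Proof* Let $w\in\Omega_{\tau'}(\nu)$, $s=\nu^{1+\tau'}$ and $\mu=\Theta(\nu^{1+\tau})$. By (4), $v=O(s)$. Lemma 1 gives $U'=O(s)$ and $\varrho',D'=O(\nu^2)$, so $e'=O(s+\mu)$. Lemmas 1 and 2 at $w'$, where $\omega=O(\nu^2/\mu)$, give $v''=O(s\nu^2/\mu+\mu^2)$. By (4),
$$r(w'',\mu)=O(\nu^{2+\tau'-\tau}+\mu^2)=o(\mu^{1+\tau'}),$$
since $2+\tau'-\tau>(1+\tau)(1+\tau')$. The result follows by induction. □

## 6 Lower bounds for problems with an affine matrix constraint

This section uses one more assumption.

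(A5) The map $X$ is affine, and $0<\operatorname{rank}X^*<p$.

The functions $f$ and $g$ may still be nonlinear and nonconvex. We begin by computing the quadratic term left by the first of the two steps.

**Lemma 4** *Assume (A5), and let $\gamma$ be sufficiently small. In the setting of Lemma 1,*
$$U'=F+O(e\kappa^2),\qquad D'=G+O(e^2\kappa^2).$$
*Here $F$ is linear and $G$ is quadratic in $(w-w^*,\nu)$. Their coefficients are real analytic functions of $(D/\nu,\sigma)$ on a neighborhood of $\{\|D/\nu\|\le\gamma,\ 0\le\sigma\le1\}$. With the coefficients evaluated at $(0,\sigma)$, we have $F=(1-\sigma)U/2$. With the coefficients evaluated at $(0,0)$,*

$$G=\nu\Big(\operatorname{diag}(X_B,Z_N)-I-\tfrac12\mathcal B\widehat U\Big)-\tfrac12(Z^o-X^o)\circ\widehat P-\mathcal H_2(X^o,Z^o)[X^*]. \tag{15}$$

*Proof* Since $X$ is affine, $X(x')=X_+$. Let $\mathcal H^0=\mathcal H(X^0,Z^0)$, and let $\mathcal H^1$ be the derivative of $\mathcal H$ at $(X^0,Z^0)$ in the direction $(a,b)$. By (12) and the parity rule, the off-diagonal part of (7) is
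$$\widehat{U'}/\sqrt\nu+(\mathcal H^0-\mathrm{Id})[a_+]=b-\sigma(X^0)^{-1}a(X^0)^{-1}-\mathcal H^1[J_\sigma]+O(\kappa^3).$$
By (5) and Lemma 1, $(X_+)_U=\Pi U'+\sigma\nu S+O(e^2)$. After multiplication by $\sqrt\nu$, the display is thus a linear equation for $U'$. Its operator is $\mathrm{Id}+O(\gamma)$ and is analytic in $D/\nu$. Solving it gives $F$.

It now follows from (5) that

$$(X_+)_U=\Pi F+\sigma\nu S+O(e\kappa^2),\qquad \operatorname{diag}\big((X_+)_B,(Z_+)_N\big)-I=\mathcal B(\widehat F+\sigma\nu I)+O(e\kappa^2). \tag{16}$$

Next we expand the block diagonal part of (7) about the exact solution used to derive (12). Up to $O(\kappa^4)$, there are three kinds of terms:

* the unknown $D'/\nu$, multiplied by an operator $\mathrm{Id}+O(\gamma)$;
* terms linear in $X_B-I$, $Z_N-I$, $(X_+)_B-I$ and $(Z_+)_N-I$;
* terms quadratic in $(a,b,a_+)$.

All coefficients are analytic in $(D/\nu,\sigma)$. After multiplication by $\nu$ and substitution of (16), the last two kinds become quadratic forms in $(w-w^*,\nu)$, with error $O(e^2\kappa^2)$. Solving for $D'$ gives $G$.

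At $(D/\nu,\sigma)=(0,0)$, Eq. (8) shows that the truncated equation is
$$D'/\nu+\operatorname{diag}(\Delta X_B,\Delta Z_N)+(b-a)\circ a_++\mathcal H_2(a,b)[X^*]=0.$$
Together with (16) and $F=U/2$, this yields (15). □

We need two values of the quadratic form (15).

First take $w-w^*=\nu\,\Xi'(w^*)^{-1}(0,I)$, which is tangent to the central path. Then $U=0$ and $X^o=-Z^o=\nu\widehat S$. For both directions, (9) gives $G=\nu^2E$ with $E=\mathcal BI-\widehat S^2$. We define the linear operator

$$\mathcal LU=\tfrac14(E_BP+RE_N). \tag{17}$$

Next take $w-w^*=\Xi'(w^*)^{-1}(0,\widehat U)$ and $\nu=0$. Then $X_U=P$ and $Z_U=R$, and (9) gives

$$\begin{aligned}
&4G_B=-2PP^T-2\operatorname{sym}(PR^T),&&4G_N=2P^TP+2\operatorname{sym}(P^TR)&&\text{(HKM)},\\
&4G_B=RR^T-PP^T,&&4G_N=P^TP-R^TR&&\text{(NT)}.
\end{aligned}$$

Insert $D=G$ and the misalignment $U/2$ in the main term of Lemma 2. The result is $\Phi(U)/\mu$, where $16\,\Phi(U)=4G_BP+4RG_N+K(P,R)$. Explicitly,

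$$16\,\Phi(U)=\begin{cases}-2PP^TP+(R-P)\operatorname{sym}(P^TR)&\text{(HKM)},\\[2pt] -PP^TP-RR^TR+\frac14(RU^TP-PU^TR)&\text{(NT)}.\end{cases} \tag{18}$$

The following lemma describes a whole iteration in three regimes.

**Lemma 5** *Assume (A5). Consider a sequence of triples $(w,\nu,\mu)$ with $w\to w^*$, $e^2=o(\mu)$ and $\mu=o(\nu)$. Let $\bar v=(\bar\varrho,\bar D,\bar U)$ be fixed.*

*(a) Suppose that $v=s(\bar v+o(1))$, where $\nu^2=o(s)$, $s=o(\nu)$ and $\mu^3=o(\nu^4)$. Then*
$$v''=\frac{s\nu^2}\mu\Big(\big(0,0,\mathcal L(\bar U+\Lambda\bar D)\big)+o(1)\Big),$$
*where $\Lambda$ is a linear map depending only on the problem and the direction.*

*(b) Suppose that $v=\nu(\bar v+o(1))$ and $\|\bar D\|<\gamma$. Then*
$$v''=\frac{\nu^3}\mu\Big(\big(0,0,\Psi(\bar v)\big)+o(1)\Big).$$
*Here $\Psi$ is real analytic on $\{\|\bar D\|<\gamma\}$, and $\Psi(0,0,U)$ is a polynomial of degree at most three whose cubic part is $\Phi(U)$.*

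*(c) Suppose that $\|\varrho\|+\|D\|=o(\nu)$ and $\nu=o(\|U\|)$. Then $\mu U''=\Phi(U)+o(\|U\|^3)$.*

*Proof* In each case $\kappa\to0$ and $\sigma\to0$, and eventually $w\in\mathcal N(\nu)$. We apply Lemma 4 at $w$ and Lemma 2 at $w'$, where $\omega=O(e^2/\mu)\to0$. By Lemma 1, $\varrho''$ and $D''$ are $O(e'^2)$.

(a) Here $w-w^*=\nu\,\Xi'(w^*)^{-1}(0,I)+o(\nu)$ and $e\kappa^2=O(\nu^2)=o(s)$. Expanding the coefficients of $F$ to first order in $D/\nu$ defines $\Lambda$ and gives
$$U'=\tfrac s2(\bar U+\Lambda\bar D+o(1)),\qquad D'=\nu^2(E+o(1)),\qquad e'=O(s+\mu).$$
The part of Lemma 2 that is bilinear in $(D',U')$ is the asserted main term. All other contributions to $v''$ are
$$O\big(s^3/\mu+s^2+\mu^2+(s+\mu)\nu^4/\mu^2\big)=o(s\nu^2/\mu).$$

(b) Lemma 4 gives $U'=\nu(\bar F+o(1))$ and $D'=\nu^2(\bar G+o(1))$, where $\bar F$ and $\bar G$ are analytic in $\bar v$. Substituting them in the main term of Lemma 2 defines $\Psi$. The remainder is $O(\nu^2+\nu^5/\mu^2)=o(\nu^3/\mu)$. If $\bar v=(0,0,U)$, then $\bar F=U/2$ and $\bar G$ is the form (15), which is quadratic in $(U,1)$. The statement about the cubic part follows from the definition of $\Phi$.

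(c) Here $e=\Theta(\|U\|)$, $\nu=o(e)$, $D/\nu\to0$ and $w-w^*=\Xi'(w^*)^{-1}(0,\widehat U)+o(e)$. Hence $U'=U/2+o(e)$, and $D'$ differs by $o(e^2)$ from the value of $G$ used in (18). The remainder in Lemma 2 is $O(e^2+e^5/\mu^2)=o(e^3/\mu)$. □

We now pass from one iteration to the whole sequence.

**Proposition 1** *Suppose that (A1)–(A5) hold, that $1/2<\tau<1$, and that*

$$\Phi(U)\ne0\quad\text{for all }U\ne0. \tag{19}$$

*Suppose further that either $\tau'=0$, or $0<\tau'<1$ and $\mathcal L$ is not nilpotent. Then there is an index $k_0$, depending only on $\tau$ and $\tau'$, such that for asymptotically all $w_0\in\Omega_{\tau'}(\nu)$,*

$$\|w_{k+1}-w^*\|=\Theta(\|w_k-w^*\|^{2-\tau})\qquad\text{for all }k\ge k_0. \tag{20}$$

*Proof* We construct an invariant region in which (20) holds, and then show that asymptotically all sequences enter it.

*An invariant region.* For small $\eta,\bar e>0$, let $\mathcal T$ be the set of pairs $(w,\nu)$ with

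$$\|\varrho\|+\|D\|\le\eta\nu,\qquad \nu\le\eta\|U\|,\qquad e^{1+\tau}\le\eta\nu,\qquad e\le\bar e. \tag{21}$$

These conditions imply $e^\tau=O(\eta^2)$. Hence any sequence of such pairs with $\eta\to0$, with $\mu=\Theta(e^{1+\tau})$ chosen as in Step 1, satisfies the hypotheses of Lemma 5(c).

By (19) and homogeneity, $\|\Phi(U)\|=\Theta(\|U\|^3)$. We can therefore fix $\eta$ so that, uniformly on $\mathcal T$,
$$\|U''\|=\Theta(e^3/\mu)=\Theta(e^{2-\tau}).$$
Since $2-\tau<1+\tau$, Lemma 3 gives $e''=\Theta(e^{2-\tau})$ and

$$\frac{\|\varrho''\|+\|D''\|}\mu=O(e^{1-\tau}),\qquad \frac\mu{\|U''\|}=O(e^{2\tau-1}),\qquad \frac{(e'')^{1+\tau}}\mu=O(e^{1-\tau^2}). \tag{22}$$

If $\bar e$ is small, it follows that $(w'',\mu)\in\mathcal T$. Thus (20) holds as soon as $(w_{k_0},\mu_{k_0-1})\in\mathcal T$.

The first and third estimates in (22) hold at every iteration, by Lemma 3 and Theorem 1. So for a fixed $k\ge1$ and a family of starting points indexed by $\nu\downarrow0$, the pair $(w_k,\mu_{k-1})$ eventually lies in $\mathcal T$ provided that

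$$\mu_{k-1}=o(\|U(w_k)\|). \tag{23}$$

*Parametrization of the starting points.* Write

$$w_0=w^*+\Xi'(w^*)^{-1}\big((0,\nu I)+\nu^{1+\tau'}\bar v\big). \tag{24}$$

This change of variables is affine, so it preserves ratios of measures. For fixed $\bar v$ we have $v(w_0)=\nu^{1+\tau'}(\bar v+o(1))$. By (4), the sets of $\bar v$ corresponding to $\Omega_{\tau'}(\nu)$ are uniformly bounded, and their indicator functions converge almost everywhere to that of a solid ellipsoid $\mathcal E$. By dominated convergence, it suffices to prove (23), with one index $k=k_0$, for almost every $\bar v\in\mathcal E$.

*The case $\tau'=0$.* The analytic function $\Psi$ has a connected domain containing $\mathcal E$. It is not identically zero, because $\Phi$ is not. Hence $\Psi(\bar v)\ne0$ for almost every $\bar v$. For such $\bar v$, Lemma 5(b) gives $\|U(w_1)\|=\Theta(\nu^{2-\tau})$, whereas $\mu_0=\Theta(\nu^{1+\tau})$. So (23) holds with $k=1$.

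*The case $\tau'>0$.* Define numbers independent of $\bar v$ by
$$\nu_0=\nu,\qquad s_0=\nu^{1+\tau'},\qquad \nu_{k+1}=\xi_k(\sqrt p\,\nu_k)^{1+\tau},\qquad s_{k+1}=s_k\nu_k^2/\nu_{k+1}.$$
Then $s_k=C_k\nu_k^{\theta_k}$, where $C_k>0$ does not depend on $\nu$ and
$$\theta_0=1+\tau',\qquad \theta_{k+1}=\frac{\theta_k+1-\tau}{1+\tau}.$$
The exponents $\theta_k$ decrease to $(1-\tau)/\tau<1$. Let $j\ge1$ be the first index with $\theta_j\le1$.

For $k<j$ we have $1<\theta_k<2$. If $\mu_{k-1}=\nu_k(1+o(1))$ and $v(w_k)=O(s_k)$, then $\|r_0(w_k)\|=\sqrt p\,\nu_k(1+o(1))$, and so $\mu_k=\nu_{k+1}(1+o(1))$. Applying Lemma 5(a) $j$ times, we obtain
$$\mu_{j-1}=\nu_j(1+o(1)),\qquad v(w_j)=s_j\big((0,0,V)+o(1)\big),\qquad V=\mathcal L^j(\bar U+\Lambda\bar D).$$
Since $\mathcal L^j\neq0$, the linear map $\bar v\mapsto V$ is nonzero. Hence $V\ne0$ for almost every $\bar v$.

If $\theta_j<1$, this gives (23) with $k=j$.

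If $\theta_j=1$, we apply Lemma 5(b) at $w_j$. The polynomial $\bar v\mapsto\Psi(0,0,C_jV)$ has cubic part $\Phi(C_jV)$, which is not identically zero by (19). The polynomial is therefore nonzero almost everywhere. As in the case $\tau'=0$, (23) holds with $k=j+1$. □

### 6.1 The NT direction

The map $\Phi$ depends on the problem only through $\Pi$. For the NT direction, no choice of $\Pi$ can make it vanish at a nonzero $U$.

**Lemma 6** *For the NT direction, $-\langle\Phi(U),U\rangle\ge\frac1{64}\|U^TU\|_F^2$ for every $U$.*

*Proof* The last term in (18) is orthogonal to $U$, since
$$\langle RU^TP-PU^TR,\ U\rangle=\operatorname{tr}(U^TR\,U^TP)-\operatorname{tr}(U^TP\,U^TR)=0.$$
Put $V=P-R$, so that $P=(U+V)/2$ and $R=(U-V)/2$. Then
$$PP^TP+RR^TR=\tfrac14\big(UU^TU+UV^TV+VU^TV+VV^TU\big).$$
Consequently
$$-64\,\langle\Phi(U),U\rangle=\|U^TU\|_F^2+\|UV^T\|_F^2+\operatorname{tr}\big((U^TV)^2\big)+\|U^TV\|_F^2.$$
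The last two terms add up to $2\|\operatorname{sym}(U^TV)\|_F^2\ge0$. □

We can now state the main result.

**Theorem 3** *Suppose that (A1)–(A5) hold, and apply Algorithm scaledSDPIP with the NT direction and any $\tau\in(0,1)$. Then, for asymptotically all $w_0\in\Omega_0(\nu)$,*

$$\|w_{k+1}-w^*\|=\Theta\big(\|w_k-w^*\|^{\min\{1+\tau,\,2-\tau\}}\big)\qquad(k\to\infty). \tag{25}$$

*If $\mathcal L$ is not nilpotent, the same holds for asymptotically all $w_0\in\Omega_{\tau'}(\nu)$, for each $\tau'\in(0,1)$.*

*Proof* For $\tau\le1/2$ this is contained in Theorem 1. For $\tau>1/2$, Lemma 6 gives (19), and Proposition 1 applies. □

The value $3/2$ is not tied to the power rule in Step 1. Take the point (24) with $\tau'=0$, and any $\mu$ with $\nu^2=o(\mu)$ and $\mu=o(\nu)$. For almost every $\bar v\in\mathcal E$, Lemmas 3, 5(b) and 6 show that the error after two NT steps is $\Theta(\mu+\nu^3/\mu)$. This is never $o(\nu^{3/2})$.

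### 6.2 The HKM direction

For the HKM direction, condition (19) depends on the problem.

**Theorem 4** *Apply Algorithm scaledSDPIP with the HKM direction, $0<\tau<1$ and $0\le\tau'<1$. Both of the following linear SDP problems satisfy (A1)–(A5).*

*(a) For the problem*
$$\text{minimize } x_2\quad\text{subject to }\begin{pmatrix}1+x_2&x_1\\x_1&x_2\end{pmatrix}\succeq0,$$
*relation (25) holds for asymptotically all $w_0\in\Omega_{\tau'}(\nu)$.*

*(b) For the problem of minimizing $x$ subject to $\operatorname{diag}(1,x)\succeq0$, the order is $1+\tau$ from every $w_0\in\Omega_{\tau'}(\nu)$, provided that $\nu$ is small.*

*Proof* In both problems $x^*=0$, $X^*=\operatorname{diag}(1,0)$ and $Z^*=\operatorname{diag}(0,1)$. The form in (A2) equals $2h_1^2$ on $\{h_2=0\}$ in (a), and (A2) is vacuous in (b). The other assumptions are immediate.

(a) We have $\varrho=(-2Z_{12},\ 1-Z_{11}-Z_{22})$. Hence $P=U$, $R=0$, $S=0$ and $E_B=1$. By (17) and (18), $\mathcal LU=U/4$ and $\Phi(U)=-U^3/8$. Theorem 1 and Proposition 1 give the claim.

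(b) Every step produces $Z_{11}=\mu$ and $Z_{22}=1$, and replaces $Z_{12}$ by $-Z_{12}\Delta x/(2x)$. If $Z_{22}=1$ before the step, then also $x+\Delta x=\mu$. So for $k\ge1$ the second step of iteration $k$ has $\Delta x=0$. Hence $r(w_{k+1},\mu_k)=0$ and $\|w_{k+1}-w^*\|=\Theta(\mu_k)$. □

Theorem 3 also applies to problem (b). For $\tau>1/2$, the two directions thus have different orders on the same problem, from asymptotically all points of $\Omega_0(\nu)$.

This problem also shows that exceptional starting points must be allowed in Theorem 3. If $Z_0$ is diagonal, the NT and HKM iterates coincide, and the order is $1+\tau$.

### 6.3 The condition on $\mathcal L$

It remains to show that the hypothesis used for the narrow starting sets is generic. Consider a linear SDP satisfying (A1)–(A5). After elimination of the equality constraints, a translation and a congruence, it takes the form

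$$\text{minimize }\sum_{i=1}^nx_i\langle A_i,Z^*\rangle\quad\text{subject to } X^*+\sum_{i=1}^nx_iA_i\succeq0, \tag{26}$$

with $X^*=\operatorname{diag}(I,0)$ and $Z^*=\operatorname{diag}(0,I)$.

**Proposition 2** *Fix $n$ and $|B|,|N|\ge1$. There is a proper algebraic subset of $(\mathbf S^p)^n$ such that $\mathcal L$ is nonsingular for every problem (26) that satisfies (A1)–(A5) and has $(A_1,\dots,A_n)$ outside this subset.*

*Proof* Let $t=|N|(|N|+1)/2$. If $\Xi'(w^*)$ is nonsingular, then $x\mapsto X_N$ is onto and $x\mapsto(X_U,X_N)$ is one-to-one. So we may suppose that $t\le n\le t+|B||N|$.

The determinant of $\mathcal L$ is a rational function of the $A_i$, defined wherever $\Xi'(w^*)$ is nonsingular. It suffices to find one point at which it is nonzero.

Choose a subspace $\mathcal Y\subset\mathbf R^{|B|\times|N|}$ of dimension $n-t$. Take as variables $X_N\in\mathbf S^{|N|}$ and $X_U\in\mathcal Y$, and set $X_B=(1+\operatorname{tr}X_N)I$. The linearized equation $\varrho=0$ says that $\delta Z_U\perp\mathcal Y$ and $\delta Z_N=-(\operatorname{tr}\delta Z_B)I$.

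It follows that $\Xi'(w^*)$ is nonsingular and that $\Pi$ is the orthogonal projector onto $\mathcal Y$. Also $S=0$, $E_B=|N|I$ and $E_N=-|B|I$. Thus $4\mathcal L=|N|\,\Pi-|B|(\mathrm{Id}-\Pi)$, which is nonsingular. □

The operator $\mathcal L$ also shows that the threshold in Theorem 2 cannot be raised.

**Corollary 1** *Suppose that (A1)–(A5) hold and $\mathcal L\ne0$. Let $0<\tau'<1$ and $1/(2+\tau')<\tau<1$. For either direction, $w_1\notin\Omega_{\tau'}(\mu_0)$ for asymptotically all $w_0\in\Omega_{\tau'}(\nu)$.*

*Proof* Since $\tau>1/3$, Lemma 5(a) applies to the points (24). For almost every $\bar v$, that lemma and (4) give $\|r(w_1,\mu_0)\|=\Theta(\nu^{2+\tau'-\tau})$. Because $2+\tau'-\tau<(1+\tau)(1+\tau')$, this exceeds $M_c\mu_0^{1+\tau'}$ for small $\nu$. Dominated convergence completes the proof. □

## 7 Concluding remarks

Under (A1)–(A4) and from well centered points near the solution, the worst-case order of the two-step algorithm of [15] is $\min\{1+\tau,2-\tau\}$ for both scaled directions. The best parameter is therefore $\tau=1/2$, which gives order $3/2$. For the NT direction, every problem that also satisfies (A5) attains this worst case from asymptotically all approximate barrier KKT points.

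The lower bounds concern two full steps with a common barrier parameter, and starting points measured in the full primal-dual space. They do not cover other step lengths or additional corrector steps. For $\tau>1/2$, we have not determined the order on individual problems with a nonaffine $X$, nor, apart from one example, for the HKM direction when (19) fails.
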